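# Learning the Canonical Distortion Measure from a Near-Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter and Bartlett showed that the Canonical Distortion Measure (CDM) can be learnt by evaluating $m$ sampled functions at each of $n$ sampled inputs. For accuracy $\varepsilon$ their bounds call for at least order $\varepsilon^{-4}$ function values, or labels. We prove a stronger uniform convergence theorem in which the number of labels given to the $k$th function falls off as $1/k$. It shows that $O(1/\varepsilon)$ functions, $O(D/\varepsilon)$ inputs and $O(D\varepsilon^{-1}\log^4(1/\varepsilon))$ labels suffice. Here $D$ is the entropy of the one-variable sections of the approximating class, which need not be convex or contain the CDM. The first two bounds are optimal up to constants and the third up to logarithms. Unequal sampling is essential: giving every function the same number of labels can cost order $\varepsilon^{-3/2}$, and labelling every input with every function can cost order $\varepsilon^{-2}$.

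## 1 INTRODUCTION

Fix a distribution $P$ on an input space $X$, and a distribution $Q$ on an environment $\mathcal F$ of functions $f\colon X\to[0,1]$. Under squared loss, the *Canonical Distortion Measure* of [2] is

$$\rho(x,x')=\int_{\mathcal F}(f(x)-f(x'))^2\,dQ(f). \tag{1}$$

In an environment of classifiers, no distance gives a smaller expected 1-nearest-neighbour error [3]. A learner approximates $\rho$ using a class $\mathcal G$ of symmetric functions $g\colon X\times X\to[0,1]$, and is judged by

$$\mathrm{er}_P(g):=\|g-\rho\|^2, \tag{2}$$

where $\|\cdot\|$ is the $L_2(P^2)$ norm. Other bounded ranges reduce to these by scaling. We take $\mathcal G$ countable so that all suprema are measurable. The letters $C,c$ denote positive absolute constants that may change from line to line.

The learner samples functions $f_k$ from $Q$ and inputs $x_i$ from $P$, and pays for the *labels* $f_k(x_i)$. Baxter and Bartlett [3, Theorem 2] use the full table of labels. They estimate (2) uniformly to within $\varepsilon$ from $O(\varepsilon^{-2}\log(1/\delta))$ functions and $O(\varepsilon^{-2}\log(\mathcal N/(\varepsilon\delta)))$ inputs, where $\mathcal N$ is a covering number of $\mathcal G$.

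Our aim is to show that almost all of this table can be left blank. The orders of magnitude for reaching error $\inf_{\mathcal G}\mathrm{er}_P+\varepsilon$ at fixed confidence are shown below. The quantity $D$, taken here to be at least 1, is essentially never larger than $\log\mathcal N$ and can be finite when $\mathcal N$ is not. The lower bounds are for the worst class with a given $D$.

| | functions | inputs | labels |
|---|---|---|---|
| sufficient, [3] | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(\mathcal N/\varepsilon)$ | $\varepsilon^{-4}\log(\mathcal N/\varepsilon)$ |
| sufficient, this paper | $\varepsilon^{-1}$ | $D\varepsilon^{-1}$ | $D\varepsilon^{-1}\log^4(1/\varepsilon)$ |
| necessary | $\varepsilon^{-1}$ | $D\varepsilon^{-1}$ | $D\varepsilon^{-1}$ |
| necessary, equal labels per function | | | $\sqrt D\,\varepsilon^{-3/2}$ |
| necessary, full table or disjoint pairs | | | $D\varepsilon^{-2}$ |

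Later work bears on several parts of the problem. Fast rates for pairwise risk minimization were proved in [4, 18], under variance conditions and capacity bounds on the whole class. That sections control uniform convergence was shown in [14, 5], for finitely many output values and at the rate $n^{-1/2}$. These results use every pair of sampled inputs and do not sample functions. By the last row of the table, no sharper analysis of the full table can reach our label bound.

Nested expectations such as (2) are treated for finite-dimensional classes in [10]. Our estimator starts from the multilevel Monte Carlo method of Heinrich [9] and Giles [6], for which [16] gives uniform convergence at a cost of order $\varepsilon^{-2}$ or more. The use of a few heavily sampled tasks together with many lightly sampled ones appears in [11], for mixtures of linear regressions. The new step here is a level-by-level truncation, which gives a multilevel estimator a fast rate while paying only for the entropy of the sections.

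Section 2 defines $D$, and Section 3 proves two deviation lemmas. Section 4 gives the sampling scheme, the main theorem and the learning rule. The lower bounds are in Section 5.

## 2 SECTIONS OF A CLASS OF DISTANCE MEASURES

The *section* of $\mathcal G$ at $x$ is $\mathcal G_x:=\{g(x,\cdot):g\in\mathcal G\}$. For $p=1,2$, let $\mathcal N_p(t)$ be the supremum, over $x\in X$ and finitely supported distributions $\mu$ on $X$, of the least number of closed $L_p(\mu)$ balls of radius $t$ that cover $\mathcal G_x$. Define

$$D(\eta,\varepsilon):=\left(\frac1\eta\int_0^\eta\sqrt{\log\min\{\mathcal N_2(t),\mathcal N_1(\varepsilon)\}}\,dt\right)^2. \tag{3}$$

We assume this is finite wherever it is used. Since $\mathcal N_1\le\mathcal N_2$, it follows that $\mathcal N_1(\varepsilon)<\infty$.

Let $\mathcal N(\varepsilon,\mathcal G)$ be the supremum of the $L_1$ covering numbers of $\mathcal G$ over all distributions on $X\times X$. One such distribution is $\delta_x\times\mu$, so

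$$D(\eta,\varepsilon)\le\log\mathcal N_1(\varepsilon)\le\log\mathcal N(\varepsilon,\mathcal G). \tag{4}$$

The gap can be infinite. Partition $X$ into any finite number of cells from a class of VC dimension $v\ge1$, and label the cells by independent fair coins. The CDM is $0$ within cells and $1/2$ between them. If $\mathcal G$ consists of such CDMs, each member of a section is determined by a single cell. The covering bound for VC classes [8] then gives $\log\mathcal N_2(t)\le Cv\log(2/t)$ for $t\le1$, so $D(\eta,\varepsilon)\le Cv\log(2/\eta)$ for $\eta\le1$. But even for intervals on the line, $\mathcal N(\varepsilon,\mathcal G)=\infty$ for small $\varepsilon$, because the pairs $(2i,2i+1)$ can be separated independently of one another.

**Remark.** The covering number in [3] is printed for the single measure $P^2$, but has to be read as a supremum over measures. To see this, let $P$ be uniform on $[0,1]$, let $\rho=0$, and let $\mathcal G$ consist of the indicators of symmetric finite unions of rational rectangles of total area at most $t$. The zero function is a $t$-cover in $L_1(P^2)$. Yet on every sample some $g$ has empirical error 1 and true error at most $t$.

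## 3 DEVIATIONS OVER PAIRS OF INPUTS

Adapting a notation from [7], for a random variable $Y$ and $b>0$ we write $Y\preceq(a,b)$ if $\mathbf E\exp((Y-a)/b)\le1$. The following rules come from Jensen's inequality, from bounding a maximum by a sum, and from Markov's inequality. None needs independence.

* If $Y_i\preceq(a_i,b_i)$ and $s_i>0$, then $\sum s_iY_i\preceq(\sum s_ia_i,\sum s_ib_i)$. The relation $\preceq(a,b)$ is also preserved by averaging and by increasing $a$ or $b$.
* The maximum of $N$ variables that are each $\preceq(a,b)$ is $\preceq(a+b\log N,b)$.
* If $Y\preceq(a,b)$, then $\Pr\{Y>a+b\log(1/\delta)\}\le\delta$.

Call a class $U$ of functions on $X$ *dominated* if, for $p=1,2$, every $t>0$ with $\mathcal N_p(t)<\infty$, and every finitely supported $\mu$, it can be split into at most $\mathcal N_p(t)^2$ parts of $L_p(\mu)$ diameter at most $4t$. Subclasses of a dominated class are dominated, as are its images under 1-Lipschitz maps of the values.

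Write $Pu$ for the mean of $u$, and $P_ru$ for its average over an i.i.d. sample $x_1,\dots,x_r$. The first lemma is a version of the offset symmetrization and chaining argument of [13].

**Lemma 1.** *Let $\beta,\eta,\varepsilon>0$, and let $U$ be a dominated class of functions with values in $[-1/\beta,1/\beta]$. Then $\sup_{u\in U}(P_ru-Pu-\beta Pu^2)\preceq(a,b)$, where*

$$a=C\left(\varepsilon+\beta\eta^2+\frac{D(\eta,\varepsilon)}{\beta r}\right),\qquad b=\frac{17}{\beta r}. \tag{5}$$

*Proof.* Put $D:=D(\eta,\varepsilon)$ and $w_u:=u+\beta u^2/2$. Then $|w_u-w_v|\le2|u-v|$, and

$$P_ru-Pu-\beta Pu^2=(P_r-P)w_u-\tfrac\beta2(P_r+P)u^2 .$$

Introduce an independent sample $y_1,\dots,y_r$ and independent uniform signs $e_i$. Let $\mu$ be the empirical distribution of all $2r$ points, with $L_2$ norm $\|\cdot\|_\mu$. By Jensen's inequality and the exchangeability of $x_i$ and $y_i$, it suffices to prove the bound for

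$$Z:=\sup_{u\in U}\left(R_u-\beta\|u\|_\mu^2\right),\qquad R_u:=\frac1r\sum_{i=1}^re_i\,(w_u(x_i)-w_u(y_i)).$$

We do this with the $2r$ points fixed. The squares of the coefficients of the $e_i$ in $R_u-R_v$ sum to at most $16\|u-v\|_\mu^2/r$. Since $\cosh z\le e^{z^2/2}$, for all $u,v\in U\cup\{0\}$ and $b'>0$,

$$R_u-R_v\preceq\left(\frac{8\|u-v\|_\mu^2}{b'r},\,b'\right). \tag{6}$$

The map $u\mapsto R_u-\beta\|u\|_\mu^2$ is 6-Lipschitz in $L_1(\mu)$. So, at a cost of $24\varepsilon$, we may replace $U$ by a subset $U_0$ of size at most $\mathcal N_1(\varepsilon)^2$.

For $i\ge0$ let $t_i:=2^{-i}\eta$ and $H_i:=\log\min\{\mathcal N_2(t_i),\mathcal N_1(\varepsilon)\}$. There is a map $\pi_i\colon U_0\to U_0$ with at most $e^{2H_i}$ values such that $\|u-\pi_iu\|_\mu\le4t_i$. Since $U_0$ is finite, there is an $I$ such that $\pi_Iu=u$ on the sample for all $u\in U_0$. Also $\|u\|_\mu^2\ge\frac12\|\pi_0u\|_\mu^2-16\eta^2$. Hence

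$$Z\le24\varepsilon+16\beta\eta^2+\sum_{i=0}^IY_i,$$

where

$$Y_0:=\max_{u\in U_0}\left(R_{\pi_0u}-\tfrac\beta2\|\pi_0u\|_\mu^2\right),\qquad Y_i:=\max_{u\in U_0}\left(R_{\pi_iu}-R_{\pi_{i-1}u}\right)\quad(i\ge1).$$

The integrand in (3) is non-increasing, so $H_0\le D$ and $\sum_{i\ge1}t_i\sqrt{H_i}\le2\eta\sqrt D$. Taking $v=0$ and $b'=16/(\beta r)$ in (6) gives

$$Y_0\preceq\left(\frac{32D}{\beta r},\frac{16}{\beta r}\right).$$

For $i\ge1$, $Y_i$ is a maximum over at most $e^{4H_i}$ pairs of functions, each at distance at most $12t_i$. Apply (6) with

$$b'=b_i:=\frac{t_i}{\sqrt{rH_i+(\beta\eta r)^2}}\le\frac{2^{-i}}{\beta r}.$$

This gives $Y_i\preceq(a_i,b_i)$, where

$$a_i=\frac{1152\,t_i^2}{b_ir}+4b_iH_i\le1156\,t_i\left(\sqrt{H_i/r}+\beta\eta\right).$$

Finally, $\sum_{i\ge1}b_i\le1/(\beta r)$, and

$$\sum_{i\ge1}a_i\le1156\left(2\eta\sqrt{D/r}+\beta\eta^2\right)\le1156\left(\frac D{\beta r}+2\beta\eta^2\right).$$

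Adding the bounds proves the lemma. $\square$

Now let $x_1,x_1',x_2,x_2',\dots$ be i.i.d. from $P$, and for $u\colon X\times X\to\mathbb R$ set

$$\hat P_ru:=\frac1{r^2}\sum_{i,l\le r}u(x_i,x_l').$$

We pass from $\hat P_r$ to $P^2$ one variable at a time, an idea taken from [14, 5].

**Lemma 2.** *Let $u_{g,g'}\colon X\times X\to[-1/\beta,1/\beta]$, for $g,g'\in\mathcal G$, be functions that satisfy, pointwise,*

$$|u_{g,g'}-u_{\tilde g,\tilde g'}|\le|g-\tilde g|+|g'-\tilde g'|. \tag{7}$$

*Then, with $a,b$ as in (5),*

$$\sup_{g,g'}\left(\hat P_ru_{g,g'}-P^2u_{g,g'}-3\beta\|u_{g,g'}\|^2\right)\preceq(4a,4b).$$

*Proof.* A $t$-cover of $\mathcal G_x$ splits $\mathcal G$ into parts whose sections at $x$ have diameter at most $2t$. Taking products of these parts, and using (7) and the symmetry of each $g$, we see that fixing either argument of the functions $u=u_{g,g'}$ gives a dominated class. The same holds for $v:=(u+\beta u^2)/3$, which is a 1-Lipschitz function of $u$ with $|v|\le\frac23|u|$.

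Let $P_r'$ be the empirical distribution of $x_1',\dots,x_r'$, and put

$$Z_1(x'):=\sup_{g,g'}\left[P_ru(\cdot,x')-P(u+\beta u^2)(\cdot,x')\right],$$

$$Z_2(x):=\sup_{g,g'}\left[P_r'v(x,\cdot)-P(v+\beta v^2)(x,\cdot)\right].$$

By Lemma 1, each is $\preceq(a,b)$ for every fixed argument. The two samples are independent, so averaging gives $P_r'Z_1\preceq(a,b)$ and $PZ_2\preceq(a,b)$. For all $g,g'$,

$$\begin{aligned}
\hat P_ru&\le3(P\times P_r')v+P_r'Z_1\\
&\le3P^2(v+\beta v^2)+3PZ_2+P_r'Z_1\\
&\le P^2u+\tfrac73\beta\|u\|^2+3PZ_2+P_r'Z_1 .
\end{aligned}$$

The last two terms together are $\preceq(4a,4b)$. $\square$

## 4 LEARNING THE CDM

To choose between two distance measures it is enough to estimate

$$\Delta(g,g'):=\mathrm{er}_P(g)-\mathrm{er}_P(g')=P^2\left[(g+g'-2\rho)(g-g')\right].$$

We allow an error of order $\alpha\|g-g'\|^2+\varepsilon$. Taking $\alpha=\varepsilon$ will recover the theorem of [3], while a constant $\alpha$ will give the fast rate.

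### 4.1 SAMPLING THE ENVIRONMENT

Fix $0<\varepsilon\le\alpha\le1$ and $0<\delta\le1/3$. Draw $\mathbf f=(f_1,\dots,f_m)$ from $Q$ and $\mathbf x=(x_1,x_1',\dots,x_n,x_n')$ from $P$, all independently. Set

$$J:=\left\lceil\log_4\frac2{\alpha\varepsilon}\right\rceil,\quad q:=\left\lceil2J^2\log\frac{2J}{\varepsilon\delta}\right\rceil,\quad m_j:=\min\{m,4^jq\},\quad n_j:=\lceil4^{-j}n\rceil. \tag{8}$$

For each level $j=0,\dots,J$, evaluate the first $m_j$ functions at $x_i$ and $x_i'$ for $i\le n_j$. No other labels are requested. Thus for $q<k\le m_J$ the function $f_k$ receives about $qn/k$ labels.

These labels determine

$$\hat\rho_j(x,x'):=\frac1{m_j}\sum_{k=1}^{m_j}(f_k(x)-f_k(x'))^2$$

on the support of $\hat P_{n_j}$. Let $[z]_s:=\max\{-s,\min\{z,s\}\}$ denote truncation at $s$. Put $\beta_j:=2^j\alpha$ and $s_0:=1$, and for $j\ge1$ put

$$s_j:=\frac{2^{-j}}J,\qquad\xi_j:=[\hat\rho_j-\hat\rho_{j-1}]_{s_j}.$$

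Our estimate of $\Delta$ is

$$\hat\Delta(g,g'):=\hat P_n\left[(g+g'-2\hat\rho_0)(g-g')\right]-2\sum_{j=1}^J\hat P_{n_j}\left(\xi_j\,[g-g']_{1/\beta_j}\right). \tag{9}$$

### 4.2 UNIFORM CONVERGENCE

**Theorem 3.** *There is an absolute constant $C_0\ge1$ for which the following holds for all $P$, $Q$ and $\mathcal G$. Let $0<\varepsilon\le\alpha\le1$ and $0<\delta\le1/3$. If*

$$m\ge\frac1{\alpha\varepsilon}\log\frac1\delta\qquad\text{and}\qquad n\ge\frac1{\alpha\varepsilon}\left(D\big(\sqrt{\varepsilon/\alpha},\varepsilon\big)+\log\frac1\delta\right), \tag{10}$$

*then the number of labels requested is at most*

$$Cn\log^3\frac2\varepsilon\,\log\frac1{\varepsilon\delta}, \tag{11}$$

*and with probability at least $1-\delta$, all $g,g'\in\mathcal G$ satisfy*

$$\left|\hat\Delta(g,g')-\Delta(g,g')\right|\le C_0\left(\alpha\|g-g'\|^2+\varepsilon\right), \tag{12}$$

$$\left|\hat P_n(g-g')^2-\|g-g'\|^2\right|\le C_0\left(\alpha\|g-g'\|^2+\varepsilon\right). \tag{13}$$

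*Proof.* Since $4^J\le8/(\alpha\varepsilon)\le8n$, the number of labels is at most

$$2\sum_{j=0}^Jm_jn_j\le2q\sum_{j=0}^J(n+4^j)\le2qn(J+12).$$

As $\alpha\ge\varepsilon$, we have $J\le C\log(2/\varepsilon)$, and (11) follows.

Write $h:=g-g'$. Let $\Delta_{\mathbf f}$ be (9) with every empirical average replaced by $P^2$. We shall show that

$$\Pr\left\{\mathbf f:\ \exists g,g',\ |\Delta_{\mathbf f}-\Delta|>\tfrac32\alpha\|h\|^2+11\varepsilon\right\}\le\frac\delta2, \tag{14}$$

and that for every $\mathbf f$,

$$\Pr\left\{\mathbf x:\ \exists g,g',\ |\hat\Delta-\Delta_{\mathbf f}|>12\alpha\|h\|^2+C\varepsilon\right\}\le\frac\delta4. \tag{15}$$

These give (12). The remaining probability $\delta/4$ is used for (13).

**Equation (14).** Telescoping $\hat\rho_J-\hat\rho_0$ gives

$$\begin{aligned}
\Delta_{\mathbf f}-\Delta={}&2P^2\left[(\rho-\hat\rho_J)h\right]+2\sum_{j=1}^JP^2\left[(\hat\rho_j-\hat\rho_{j-1}-\xi_j)h\right]\\
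&+2\sum_{j=1}^JP^2\left[\xi_j\,(h-[h]_{1/\beta_j})\right].
\end{aligned} \tag{16}$$

For the first term, note that $\mathbf E\|\hat\rho_J-\rho\|^2\le1/(4m_J)$, and that changing one function changes $\|\hat\rho_J-\rho\|$ by at most $1/m_J$. By McDiarmid's inequality, with probability at least $1-\delta/4$,

$$\|\hat\rho_J-\rho\|^2\le\frac1{m_J}\left(\frac12+\sqrt{\frac12\log\frac4\delta}\right)^2\le\frac{3\log(1/\delta)}{m_J}. \tag{17}$$

Both $m$ and $4^Jq$ are at least $\log(1/\delta)/(\alpha\varepsilon)$, so the right side is at most $3\alpha\varepsilon$. The absolute value of the first term is then at most

$$\alpha\|h\|^2+\|\hat\rho_J-\rho\|^2/\alpha\le\alpha\|h\|^2+3\varepsilon.$$

For the second term, fix $(x,x')$ and $j\ge1$. If $m_{j-1}=m$, then $\hat\rho_j=\hat\rho_{j-1}$. Otherwise $m_{j-1}=4^{j-1}q$, and $\hat\rho_j-\hat\rho_{j-1}$ is a mean-zero linear combination of independent $[0,1]$-valued variables. The squares of its coefficients sum to $1/m_{j-1}-1/m_j$. Hoeffding's inequality gives

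$$\Pr\{|\hat\rho_j-\hat\rho_{j-1}|>s_j\}\le2e^{-2s_j^2m_{j-1}}=2e^{-q/(2J^2)}\le\frac{\varepsilon\delta}J.$$

Hence $\sum_jP^2|\hat\rho_j-\hat\rho_{j-1}-\xi_j|$ has expectation at most $\varepsilon\delta$. By Markov's inequality it is at most $4\varepsilon$ with probability at least $1-\delta/4$. Since $|h|\le1$, the second term is then at most $8\varepsilon$ in absolute value.

For the third term, use $|z-[z]_{1/\beta}|\le\beta z^2/4$, which holds for all real $z$. Since $|\xi_j|\le s_j$, the absolute value of this term is at most

$$\frac12\sum_{j=1}^Js_j\beta_j\|h\|^2=\frac\alpha2\|h\|^2 .$$

Neither of the two events above depends on $g$ or $g'$, so (14) follows.

**Equation (15).** Fix $\mathbf f$, and define

$$u^{(0)}_{g,g'}:=\tfrac12\left[(g-\hat\rho_0)^2-(g'-\hat\rho_0)^2\right],\qquad u^{(j)}_{g,g'}:=-\frac{\xi_j}{s_j}\,[h]_{1/\beta_j}\quad(j\ge1).$$

Then

$$\hat\Delta-\Delta_{\mathbf f}=2\sum_{j=0}^Js_j\,(\hat P_{n_j}-P^2)\,u^{(j)}_{g,g'}.$$

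Each family $\pm u^{(j)}$ satisfies (7), and $|u^{(j)}_{g,g'}|\le\min\{|h|,1/\beta_j\}$. For $j=0$ this holds because $z\mapsto\frac12(z-\hat\rho_0)^2$ is 1-Lipschitz on $[0,1]$ and $\alpha\le1$. For $j\ge1$ it holds because truncation is 1-Lipschitz and $|\xi_j|\le s_j$.

Take $\eta=\sqrt{\varepsilon/\alpha}$ and $D=D(\eta,\varepsilon)$. We have $\beta_j\eta^2=2^j\varepsilon$ and $\beta_jn_j\ge2^{-j}\alpha n$. So, for either sign, Lemma 2 gives

$$Z_j^\pm:=\sup_{g,g'}\left(\pm(\hat P_{n_j}-P^2)u^{(j)}_{g,g'}-3\beta_j\|h\|^2\right)\preceq\left(C2^j\Big(\varepsilon+\frac D{\alpha n}\Big),\ \frac{C2^j}{\alpha n}\right).$$

The weights satisfy $\sum_{j=0}^J2^js_j=2$. Therefore

$$\pm(\hat\Delta-\Delta_{\mathbf f})\le12\alpha\|h\|^2+2\sum_js_jZ_j^\pm,$$

and

$$2\sum_js_jZ_j^\pm\preceq\left(C\Big(\varepsilon+\frac D{\alpha n}\Big),\ \frac C{\alpha n}\right).$$

By (10), each of these two sums is at most $C\varepsilon$ with probability at least $1-\delta/8$. This proves (15).

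**Equation (13).** Apply Lemma 2 to $u_{g,g'}=\pm h^2/2$, with $\beta=\alpha$, $r=n$ and the same $\eta$. These families satisfy (7) and $|u_{g,g'}|\le|h|\le1/\alpha$. Allowing failure probability $\delta/8$ for each sign, (10) gives (13). $\square$

**Remark.** The fast rate comes from truncating $g-g'$ in (9). The correction $\xi_j$ has size about $2^{-j}$. Where $|g-g'|$ is much larger than this, the correction is small compared with $(g-g')^2$, so most of it can be dropped. What remains is small enough to be averaged over only $4^{-j}n$ inputs. As in [3], the bound on $m$ does not involve $\mathcal G$.

By (4), the following corollary contains Theorem 2 of [3] up to constants. It also removes the additive $\log(1/\varepsilon)$ from the bound on $n$.

**Corollary 4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/3$. If*

$$m\ge\frac C{\varepsilon^2}\log\frac1\delta\qquad\text{and}\qquad n\ge\frac C{\varepsilon^2}\left(D(1,\varepsilon/C)+\log\frac1\delta\right),$$

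*then there is an estimate $\hat{\mathrm{er}}$, computed from a number of labels bounded by (11), such that*

$$\Pr\Big\{\sup_{g\in\mathcal G}|\hat{\mathrm{er}}(g)-\mathrm{er}_P(g)|>\varepsilon\Big\}\le\delta.$$

*The estimate of [3], computed from the full table, satisfies the same inequality.*

*Proof.* Use Theorem 3 with confidence parameter $\delta/2$, and with both $\alpha$ and the accuracy equal to $\varepsilon/(4C_0)$. This gives $|\hat\Delta-\Delta|\le\varepsilon/2$ uniformly. Fix $g_0\in\mathcal G$. The variables

$$\prod_{k\in\{2i-1,2i\}}\left[g_0(x_i,x_i')-(f_k(x_i)-f_k(x_i'))^2\right],\qquad1\le i\le\lceil8\varepsilon^{-2}\log(4/\delta)\rceil,$$

are i.i.d., lie in $[-1,1]$ and have mean $\mathrm{er}_P(g_0)$. They require at most $4n$ further labels. By Hoeffding's inequality, their average is within $\varepsilon/2$ of $\mathrm{er}_P(g_0)$ with probability at least $1-\delta/2$. Define $\hat{\mathrm{er}}(g)$ to be this average plus $\hat\Delta(g,g_0)$.

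For the last claim, let $\hat\rho$ be the empirical CDM of all $m$ functions. The estimate of [3] is the mean of $(g-\hat\rho)^2$ over all pairs from the input sample. This equals the average of $\hat P_n(g-\hat\rho)^2$ over all orderings of the $2n$ inputs. Given $\mathbf f$, apply Lemma 2 to $\pm\frac12(g-\hat\rho)^2$, with $\eta=1$ and with $\beta$ and the accuracy equal to a small multiple of $\varepsilon$. Averaging over orderings shows that, with probability at least $1-\delta/2$, the estimate is uniformly within $\varepsilon/2$ of $\|g-\hat\rho\|^2$. The latter differs from $\mathrm{er}_P(g)$ by at most $2\|\hat\rho-\rho\|$. By (17), with $m$ in place of $m_J$, this is at most $\varepsilon/2$ with probability at least $1-\delta/4$. $\square$

### 4.3 CHOOSING A DISTANCE MEASURE

To obtain a fast rate without convexity, the learner returns the average of two members of $\mathcal G$. This device comes from the theory of aggregation [1, 12], and its combination with pairwise comparisons is from [15].

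**Corollary 5.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/3$. If*

$$m\ge\frac C\varepsilon\log\frac1\delta\qquad\text{and}\qquad n\ge\frac C\varepsilon\left(D(\sqrt\varepsilon,\varepsilon/C)+\log\frac1\delta\right),$$

*then a learner that knows neither $P$ nor $Q$, using a number of labels bounded by (11), can select $g_1,g_2\in\mathcal G$ such that with probability at least $1-\delta$,*

$$\mathrm{er}_P\left(\frac{g_1+g_2}2\right)\le\inf_{g\in\mathcal G}\mathrm{er}_P(g)+\varepsilon .$$

*Proof.* Use Theorem 3 with $\alpha=1/(50C_0)$ and accuracy $\alpha\varepsilon$. Put

$$\omega(g,g'):=\|g-g'\|^2+\varepsilon,\qquad\hat\omega(g,g'):=\hat P_n(g-g')^2+\varepsilon.$$

With probability at least $1-\delta$, both $|\hat\Delta-\Delta|$ and $|\hat\omega-\omega|$ are everywhere at most $\omega/50$. Assume this event. The learner forms

$$W:=\left\{g\in\mathcal G:\ \hat\Delta(g,g')\le\hat\omega(g,g')/20\ \text{ for all }g'\in\mathcal G\right\}$$

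and picks $g_1,g_2\in W$ with $\hat\omega(g_1,g_2)\ge\frac12\sup_{W\times W}\hat\omega$. If $W$ is empty it answers arbitrarily.

Choose $g^*\in\mathcal G$ with $\mathrm{er}_P(g^*)\le\inf_{\mathcal G}\mathrm{er}_P+\varepsilon/50$. At every pair $(g^*,g')$,

$$\hat\Delta\le\varepsilon/50+\omega/50\le\omega/25\le\hat\omega/20,$$

so $g^*\in W$. Let $R:=\sup_{W\times W}\omega$. Every $g\in W$ satisfies

$$\Delta(g,g^*)\le\left(\frac{1.02}{20}+\frac1{50}\right)\omega(g,g^*)\le0.071R,$$

while $\omega(g_1,g_2)\ge\frac{0.98}{2\cdot1.02}R\ge0.48R$. By the parallelogram law,

$$\begin{aligned}
\mathrm{er}_P\left(\frac{g_1+g_2}2\right)&=\frac{\mathrm{er}_P(g_1)+\mathrm{er}_P(g_2)}2-\frac{\omega(g_1,g_2)-\varepsilon}4\\
&\le\mathrm{er}_P(g^*)+0.071R-0.12R+\frac\varepsilon4 ,
\end{aligned}$$

which is at most $\inf_{\mathcal G}\mathrm{er}_P+\varepsilon$. $\square$

**Remark.** Suppose $g_1$ and $g_2$ are squared Euclidean distances for feature maps $\Phi_1$ and $\Phi_2$, as in [3]. Their average is then the squared Euclidean distance for $(\Phi_1,\Phi_2)/\sqrt2$, so it can be used for nearest-neighbour classification in the same way.

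## 5 LOWER BOUNDS

A *design* specifies in advance which of $m$ sampled functions are evaluated at which of $n$ sampled inputs. In this section $n$ counts all the inputs, and $r_k$ is the number of labels given to $f_k$.

A learner *succeeds* on $\mathcal G$ if its output $\hat g$ has $\mathrm{er}_P(\hat g)\le\varepsilon$ with probability at least $1-\delta$, for every $P$ and every environment of $\{0,1\}$-valued functions whose CDM lies in $\mathcal G$. The learner may be randomised, may know $P$, and may output any function.

**Theorem 6.** *For each integer $d\ge1$ there is a class $\mathcal G$, with $D\le2d$ at all scales, such that the following holds for $\varepsilon\le c$ and $\delta\le1/8$. Every design on which some learner succeeds has*

$$m\ge\frac c\varepsilon\log\frac1\delta,\qquad n\ge\frac c\varepsilon\left(d+\log\frac1\delta\right), \tag{18}$$

*and, for every integer $K$ with $1\le K\le c/\varepsilon$,*

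$$\sum_{k=1}^m\min\left\{Kd,\ r_k,\ \frac{r_k^2}K\right\}\ge\frac{cd}\varepsilon . \tag{19}$$

*A successful learner that chooses its queries $f_k(x)$ adaptively needs a budget of at least $cd/\varepsilon$ labels.*

*Proof.* A *star* consists of one point, called its hub, and some further points, called its leaves. A *block* of type $(K,d',\gamma)$ consists of $K$ disjoint stars with $d'$ leaves each. Let $X$ be the disjoint union of one block for each $K\ge1$, $d'\in\{1,d\}$ and $\gamma\in(0,1/2]$ with $\gamma^2$ rational.

Choose a block, and a sign $\theta_\ell\in\{-1,1\}$ for each of its leaves $\ell$. Generate $f$ as follows. Its values at the hubs of the block, and at all points outside the block, are independent fair bits. Independently, each leaf $\ell$ of the block differs from its hub with probability $(1+\gamma\theta_\ell)/2$. The resulting CDM equals

* $(1+\gamma\theta_\ell)/2$ between a leaf $\ell$ of the block and its hub;
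* $(1-\gamma^2\theta_\ell\theta_{\ell'})/2$ between distinct leaves $\ell,\ell'$ of one star of the block;
* $1/2$ between all other pairs of distinct points.

Let $\mathcal G$ consist of all these CDMs. Each section has at most $2^d+1$ members, so $D\le2d$.

Increasing $\varepsilon$ by a factor of less than 2, we may assume it is a power of 2 with $\varepsilon\le2^{-9}$. We use Assouad's method, with two standard inequalities [17, Chapter 2]. Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$.

**Equation (19).** Let $K\le1/(512\varepsilon)$, and use the block $(K,d,\gamma)$ with $\gamma^2=128K\varepsilon$. Let $P$ give mass $1/(2K)$ to each of its hubs and $1/(2Kd)$ to each of its leaves.

Guess $\theta_\ell$ by comparing $\hat g(\text{hub of }\ell,\ell)$ with $1/2$, and let $F$ be the fraction of wrong guesses. Then

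$$\mathrm{er}_P(\hat g)\ge FKd\cdot\frac{\gamma^2}4\cdot\frac1{4K^2d}=8\varepsilon F .$$

A successful learner therefore has $\mathbf EF\le1/8+\delta\le1/4$ for every $\theta$.

Let $\mathrm{TV}_{\theta,\ell}$ and $\mathrm{KL}_{\theta,\ell}$ compare the law of the data under $\theta$ with its law after flipping $\theta_\ell$. Under these two laws, the probabilities of guessing $\theta_\ell$ wrongly sum to at least $1-\mathrm{TV}_{\theta,\ell}$. Averaging over $\theta$ and $\ell$, and then using Pinsker's and Jensen's inequalities, we get

$$\operatorname{avg}\mathrm{TV}_{\theta,\ell}\ge\tfrac12,\qquad\operatorname{avg}\mathrm{KL}_{\theta,\ell}\ge\tfrac12 . \tag{20}$$

The law of the inputs does not depend on $\theta$. Given the inputs, the labels of different functions are independent. By data processing, each function contributes at most

$$\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$$

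to the divergence. It contributes nothing unless it is evaluated both at $\ell$ and at another point of the same star, because $f(\ell)$ alone is a fair bit independent of everything outside its star.

A star has mass $1/K$. So for $f_k$ this event has probability at most $\min\{1,\ r_k/(2Kd),\ r_k^2/(2K^2d)\}$. Hence

$$\mathrm{KL}_{\theta,\ell}\le\frac{4\gamma^2}{Kd}\sum_k\min\left\{Kd,\ r_k,\ \frac{r_k^2}K\right\}.$$

By (20), the sum is at least $d/(1024\varepsilon)$.

**Equation (18).** The two laws can be coupled to agree unless $\ell$ is among the inputs, so $\mathrm{TV}_{\theta,\ell}\le n/(2Kd)$. Taking $K=1/(512\varepsilon)$ in (20) gives $n\ge d/(512\varepsilon)$.

Next use the block $(1,1,\sqrt{128\varepsilon})$, with $P$ uniform on its two points. A wrong guess of the single sign costs at least $8\varepsilon$, so both error probabilities are at most $\delta$. The divergence is at most $512\varepsilon m$, and hence $2\delta\ge\frac12e^{-512\varepsilon m}$.

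Finally use the block $(1,1,1/2)$, with mass $64\varepsilon$ on the leaf and the rest on the hub. A wrong guess costs at least $4\varepsilon(1-64\varepsilon)>\varepsilon$. If the leaf is not sampled, the data carry no information about the sign. So $2\delta\ge(1-64\varepsilon)^n\ge e^{-128\varepsilon n}$. Since $\delta\le1/8$, these three bounds give (18).

**Adaptive queries.** Take $K=1$ and $\gamma^2=128\varepsilon$. The derivation of (20) did not use the design. Reveal all values other than those at the leaves of the block free of charge. Each new query at a leaf $\ell$ then returns an independent coin whose bias, given the hub, depends only on $\theta_\ell$. With a budget of $L$ labels, the chain rule gives $\sum_\ell\mathrm{KL}_{\theta,\ell}\le4\gamma^2L$. By (20), $L\ge d/(1024\varepsilon)$. $\square$

**Corollary 7.** *In the setting of Theorem 6, the total number of labels $L=\sum_kr_k$ of a successful design satisfies:*

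1. *$L\ge cd/\varepsilon^2$ if the design is the full table, or if each function receives two labels;*
2. *$L\ge c\sqrt d/\varepsilon^{3/2}$ if all functions receive the same number of labels;*
3. *$L\ge\dfrac{cd}\varepsilon\left(1+\dfrac{\log(1/\varepsilon)}{\log2d}\right)$ in every case.*

*Proof.* The largest admissible $K$ in (19) gives $\sum_kr_k^2\ge cd/\varepsilon^2$. This proves part 1 when $r_k=2$, and (18) proves it for the full table.

If every $r_k$ equals $r$, then $L^2=m\cdot mr^2\ge cd/\varepsilon^3$, which is part 2.

For part 3, sum (19) over the admissible $K$ of the form $(2d)^i$, $i\ge0$. Fix $k$. The terms with $Kd\le r_k$ are bounded by a geometric series of sum at most $2r_k$, and so are the terms with $K\ge r_k$. At most one $K$ lies strictly between $r_k/d$ and $r_k$, and its term is at most $r_k$. Hence

$$5L\ge\frac{cd}\varepsilon\left(1+\left\lfloor\frac{\log(c/\varepsilon)}{\log2d}\right\rfloor\right),$$

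and part 3 follows after adjusting $c$. $\square$

**Remarks.** Labelling disjoint pairs of inputs, each with a fresh function, reduces the problem to ordinary regression. That is economical in labels when the whole class is about as simple as its sections. Part 1 shows that in general it loses a factor of nearly $1/\varepsilon$. Part 3 shows that, for designs fixed in advance, the logarithms in (11) cannot all be removed.

The label bound is also sharp up to logarithms for polynomial entropy. Fix $0<\nu<2$, and build $\mathcal G$ from the blocks $(1,\lceil\gamma^{-\nu}\rceil,\gamma)$ instead. At a point of such a block, all members of the section lie uniformly within $\gamma/2$ of one function. Counting them at smaller scales gives $\log\mathcal N_2(t)\le4t^{-\nu}$. For every class satisfying this bound, $D(\sqrt\varepsilon,\cdot)=O(\varepsilon^{-\nu/2})$, so Corollary 5 uses $\varepsilon^{-1-\nu/2}$ labels up to logarithms. For the class just built, the adaptive argument with $d=\lceil(128\varepsilon)^{-\nu/2}\rceil$ shows that $c\,\varepsilon^{-1-\nu/2}$ are necessary.

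## 6 CONCLUSION

We have strengthened the uniform convergence theorem of [3] in three ways. The entropy of the sections replaces that of the whole class, the deviation bound scales with the distance between the measures being compared, and only a thin part of the table of labels is used. As a result the CDM can be learnt with the optimal numbers of functions and inputs, at an average of polylogarithmically many labels per input. No design that gives all functions the same number of labels can match this.

The exact logarithmic factor in the number of labels remains open. The results also concern sample size only, and we have not shown that the selection rule of Corollary 5 can be carried out efficiently.
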